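\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[T1]{fontenc}
\usepackage{lmodern,natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\Sph}{\mathbb S}
\newcommand{\Tin}{\mathcal T_{\mathrm{in}}}
\newcommand{\Tc}{\mathcal T_{\mathrm c}}
\newcommand{\Cinn}{\mathcal C^{\mathrm{inn}}}
\newcommand{\MIC}{Q^{\mathrm{MIC}}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\KR}{\mathrm{KR}}
\newcommand{\Cyl}{\mathrm{Cyl}}
\newcommand{\dd}{\,\mathrm d}

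\title{\Large Continuous Radial Transport for IM Inference:\\
Unimodality and Optimal H\"older Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A radial transport samples from a possibilistic inferential model (IM) by sending each source sphere into a level set of the contour. Kim and Zhai showed that measurable radial transports generate exactly the inner credal set. The neural networks used to fit these maps are continuous, so we ask when a continuous transport exists. We consider continuous contours with compact cuts whose singular points form a totally disconnected set on each level. In every dimension $d\ge2$, a continuous radial transport covering the parameter space exists if and only if the contour has no local extremum other than its mode. Such transports then generate every weakly continuous family of fully supported shell laws that gives no mass to the singular points. When almost every level is regular, their laws are dense in the inner credal set in total variation. Saddle points are allowed, although the shells change topology there. For unimodal Morse contours, we generate the maximum-entropy inner credal distribution exactly by a map that is locally $1/2$-H\"older away from the origin. This exponent is optimal at every saddle, and we also find the optimal exponent at the mode. Finally, we construct amortized transports that are jointly continuous in the source point and the data.
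\end{abstract}

\section{Introduction}

When can a continuous map sample from an inferential model? A possibilistic IM summarizes the data $z$ by a contour $\pi_z$ on the parameter space, whose upper level sets are confidence regions \citep{martin2026review}. The contour is expensive to evaluate. \citet{martin2026efficient} therefore works with samples from an \emph{inner credal distribution}, under which the contour value is uniformly distributed.

\citet{kim2026} generate these samples with a \emph{radial transport}, a map $T$ on the unit ball satisfying $\pi_z\{T(u)\}=1-\|u\|$. Their main theorem says that every inner credal distribution arises in this way. In particular, this holds for the maximum-entropy inner credal (MIC) distribution, which is uniform on each level set, or \emph{shell}. The map comes from the randomization lemma and is only known to be measurable. Their algorithm, however, searches among continuous maps. The theorem leaves open whether a continuous solution exists, and it provides no modulus of continuity from which to derive an approximation rate.

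We answer both questions. Under a mild condition on the singular points of the contour, Theorem~\ref{thm:main} shows that continuous radial transports suffice exactly when the contour is \emph{unimodal}, meaning that the mode is its only local extremum. Necessity is elementary and survives a small error in the depth constraint. Sufficiency is the main work. In dimension three and higher, a unimodal contour can have saddles at which a spherical shell becomes, say, a torus. One continuous map must then carry round spheres onto shells of changing topology, with the prescribed law on each.

For Morse contours we also find the best possible regularity. Theorem~\ref{thm:holder} gives an exact MIC transport with H\"older exponent $1/2$ across the saddles, in every dimension. At a mode where $1-\pi_z$ vanishes to order $\kappa$, the exponent is $1/\kappa$. Neither exponent can be increased. Theorem~\ref{thm:amortized} adds continuity in the data, which is the property needed for amortization.

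The representation of measures by regular maps has a long history. \citet{schoenfeld1975} proved a measure-preserving Hahn--Mazurkiewicz theorem for a single measure on a Peano continuum. \citet{blumenthal1970,blumenthal1972} represented weakly continuous families by random continuous maps, for a totally disconnected index set or for full support in a fixed Peano continuum. Smooth representations were obtained by \citet{quas1991}, \citet{jost2015} and \citet{jost2016}, using optimal transport or the flow of \citet{moser1965}. The last paper is the closest to our setting. Its Corollary~2.2 allows moving supports, provided that they are diffeomorphic images of one manifold, which fails at a saddle. Center-outward quantile maps use the same source distribution and are continuous off the origin under suitable conditions \citep{figalli2018}, but their shells cannot be prescribed. Topological limits of generative models are discussed by \citet{cornish2020} and \citet{salmona2022}, and our necessity argument is in that spirit. On the inferential side, \citet{martin2026discrete} treat contours with jumps, which lie outside our setting. To our knowledge, no earlier result gives a jointly continuous, measure-preserving parametrization of level sets through a change of topology.

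Our results concern existence and regularity. We make no claim about the convergence of a training algorithm.

Section~\ref{sec:im} recalls the measurable theory and outlines our approach. Section~\ref{sec:main} states the results, and Section~\ref{sec:conclude} describes what remains open. All proofs are in Appendix~\ref{sec:proofs}.

\section{Possibilistic Inferential Model}\label{sec:im}

\subsection{The Contour and Its Inner Credal Set}

Consider a model $\{P_\theta:\theta\in\TT\}$ with relative likelihood $R$. The IM contour is
$\pi_z(\theta)=P_\theta\{R(Z,\theta)\le R(z,\theta)\}$.
We suppress $z$ until Section~\ref{sec:amortized}. The cuts and the shells are
\[
C_\alpha=\{\theta\in\TT:\pi(\theta)\ge\alpha\},\qquad
L_a=\{\theta\in\TT:\pi(\theta)=a\}.
\]
The inner credal set $\Cinn$ consists of the probability measures $Q$ with $Q(C_\alpha)=1-\alpha$ for all $\alpha\in[0,1]$. Equivalently, $Q=\int_0^1K^a\dd a$ for a probability kernel with $K^a(L_a)=1$ for almost every $a$. The MIC distribution is $\MIC=\int_0^1\nu_a\dd a$, where $\nu_a$ is normalized Euclidean surface measure on $L_a$.

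\subsection{Measurable Radial Transport}

Let $\TT\subseteq\R^d$ with $d\ge2$, and put $m=d-1$. Take independent $A\sim\Unif(0,1)$ and $V\sim\Unif(\Sph^m)$. Let $F_U$ be the law of $U=(1-A)V$ on the open unit ball $\mathbb B^d$. The class $\Tin(\pi)$ consists of the measurable maps $T:\mathbb B^d\to\TT$ such that $\pi\{T(U)\}=1-\|U\|$ almost surely. \citet[Theorem~1]{kim2026} prove that
\begin{equation}\label{eq:kz}
\{T_\#F_U:T\in\Tin(\pi)\}=\Cinn,
\end{equation}
and that conditioning the source on $\|U\|\le1-\alpha$ conditions $T_\#F_U$ on $C_\alpha$.

\subsection{Our Approach: Cover First, Then Reweight}

We do not try to deform one shell into the next. We first cover all shells by one continuous family of maps, allowing each point to be covered many times. The maps travel out from a base point along branches and return the same way. A branch may end at a saddle but never has to pass through it, and it can be retracted at depths where it is not needed. We then lift the desired shell laws to the domain of the cover. This domain does not change with the depth, so quantile maps can reproduce the lifted laws exactly.

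\section{Continuous Radial Transport}\label{sec:main}

\subsection{Depth-Preserving Continuous Representation}

Call $\theta$ \emph{regular} if there are an open interval $O\subseteq(0,1)$ and a homeomorphism $\phi$ from $O\times\R^m$ onto an open neighborhood of $\theta$ such that $\pi\{\phi(a,y)\}=a$. We call $\phi$ a \emph{chart}. All other points, including all local extrema, are \emph{singular}. Write $L_a^\circ$ and $\Sigma_a$ for the regular and singular parts of $L_a$.

\begin{assumption}\label{ass}
The set $\TT$ is open, and its complement in $\Sph^d=\R^d\cup\{\infty\}$ is connected. The contour $\pi:\TT\to(0,1]$ is continuous and attains the value one. For every $a\in(0,1]$, the cut $C_a$ is compact and $\Sigma_a$ is totally disconnected.
\end{assumption}

Every open convex set $\TT$ qualifies. For a $C^1$ contour, singular points are critical points, so the last condition holds whenever each shell has countably many critical points. We call $\pi$ \emph{unimodal} if it has exactly one local extremum, where non-strict extrema are counted. That point is the mode $\widehat\theta$.

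Without unimodality, continuous samplers lose part of the parameter space even if the depth constraint is relaxed.

\begin{proposition}[Obstruction from a second extremum]\label{prop:obstruction}
Let Assumption~\ref{ass} hold, and suppose that $\pi$ is not unimodal. There are $\varepsilon>0$ and nonempty open sets $W_1,W_2\subseteq\TT$, possibly equal, such that the image of every continuous $T:\mathbb B^d\to\TT$ with
\[
\sup_{u\in\mathbb B^d}\bigl|\pi\{T(u)\}-(1-\|u\|)\bigr|\le\varepsilon
\]
misses $W_1$ or $W_2$. Hence the total variation distance from $T_\#F_U$ to any probability measure $Q$ is at least $\min\{Q(W_1),Q(W_2)\}$.
\end{proposition}

See Appendix~\ref{app:obstruction} for the proof. Our main theorem shows that, under Assumption~\ref{ass}, the contour presents no other obstruction.

\begin{definition}[Continuous transports and admissible laws]\label{def:admissible}
Let $\Tc(\pi)$ be the set of continuous members of $\Tin(\pi)$. A probability kernel $(K^a)_{0<a<1}$ is \emph{admissible} if it is weakly continuous in $a$, and each $K^a$ is concentrated on $L_a^\circ$ and charges every nonempty relatively open subset of $L_a^\circ$. We then also call $\int_0^1K^a\dd a$ admissible.
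\end{definition}

Admissible shell laws need not have densities, and they may have atoms.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold.
\begin{enumerate}[(i)]
\item The following statements are equivalent:
\begin{enumerate}[(a)]
\item $\pi$ is unimodal;
\item every admissible distribution equals $T_\#F_U$ for some $T\in\Tc(\pi)$;
\item $T_\#F_U$ has full support in $\TT$ for some $T\in\Tc(\pi)$.
\end{enumerate}
\item Suppose that $\Sigma_a=\varnothing$ for almost every $a$. Then
\[
\overline{\{T_\#F_U:T\in\Tc(\pi)\}}^{\,\mathrm{TV}}=\Cinn
\quad\Longleftrightarrow\quad \pi\text{ is unimodal}.
\]
\item If $T\in\Tc(\pi)$ and $T_\#F_U$ has full support, then $T$ maps $\{\|u\|\le1-\alpha\}$ onto $C_\alpha$ for every $\alpha\in(0,1]$. The law of $T\{(1-a)V\}$ is weakly continuous in $a$ and has support $L_a$. If $d=2$, or if the mode is the only singular point, then $T_\#F_U$ is admissible.
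\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Part (ii) is the continuous counterpart of \eqref{eq:kz}, and its extra hypothesis holds for $C^d$ contours by Sard's theorem. Part (iii) shows that the continuity and support conditions in Definition~\ref{def:admissible} are forced. For a unimodal planar contour, the fully supported laws of continuous radial transports are therefore exactly the admissible ones.

The MIC distribution is admissible under a condition that allows degenerate critical points.

\begin{proposition}[Admissibility of MIC]\label{prop:mic}
Let Assumption~\ref{ass} hold, and let $\pi$ be $C^\infty$ on $\{\pi<1\}$. Suppose that each shell $L_a$, $a<1$, has finitely many critical points, and that at each of them some derivative of $\pi$ of positive order is nonzero. Then $(\nu_a)$ is admissible. Consequently, $\MIC$ is generated by a continuous radial transport if and only if $\pi$ is unimodal.
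\end{proposition}

The proof is in Appendix~\ref{app:mic}. Under its integrability assumption, Theorem~2 of \citet{kim2026} identifies the transports generating $\MIC$ with the maximizers of within-shell entropy. Proposition~\ref{prop:mic} thus decides when their variational problem has a continuous solution.

\begin{remark}[The condition on singular points cannot be deleted]
The Warsaw circle is a planar continuum that is not locally connected and is the common boundary of its two complementary domains. Let $h_+$ and $h_-$ map the inner and outer domains conformally onto the unit disc, with $h_-(\infty)=0$. Set $\pi=1-|h_+|/2$ inside, $\pi=|h_-|/2$ outside, and $\pi=1/2$ on the continuum. This contour is continuous and unimodal, and its cuts are compact. But $L_{1/2}$ is not a continuous image of a circle, so statement (c) fails.
\end{remark}

\subsection{Optimal H\"older Regularity}

The construction behind Theorem~\ref{thm:main} fills each shell with a curve. A curve filling an $m$-dimensional shell has H\"older exponent at most $1/m$. For smooth contours, a different construction removes this dependence on the dimension.

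For $\kappa\ge2$, call $\pi$ a \emph{Morse contour of order $\kappa$} if $(1-\pi)^{2/\kappa}$ is $C^\infty$ and has finitely many critical points, all nondegenerate. The order matters only at the mode, where IM contours are often flat. For instance, the Gaussian location contour $\Pr\{\chi_d^2\ge\|\theta-z\|^2\}$ has order $d$.

\begin{theorem}\label{thm:holder}
Let $\pi$ be a unimodal Morse contour of order $\kappa$ satisfying Assumption~\ref{ass}.
\begin{enumerate}[(i)]
\item There is $T\in\Tc(\pi)$ with $T_\#F_U=\MIC$ such that, for all $0<r_1<r_2<1$, the map $T$ is $1/2$-H\"older on $\{r_1\le\|u\|\le r_2\}$ and $1/\kappa$-H\"older on $\{\|u\|\le r_2\}$.
\item No $T\in\Tc(\pi)$ is H\"older with exponent larger than $1/\kappa$ near the origin. If $T_\#F_U$ has full support and $\theta_*$ is a saddle, then $T$ is not H\"older with exponent larger than $1/2$ on any neighborhood of the sphere $\{\|u\|=1-\pi(\theta_*)\}$.
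\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:holder}. Without saddles, Moser's flow already gives a transport that is smooth off the origin. The new content is the passage through the critical depths.

\begin{remark}[Approximation by neural networks]
By \citet{yarotsky2018}, ReLU networks with $N$ weights approximate a $\beta$-H\"older function on a $d$-dimensional cube uniformly within $O(N^{-2\beta/d})$. Fix $\alpha\in(0,1)$ and extend the map of Theorem~\ref{thm:holder} from $\{\|u\|\le1-\alpha\}$ by radial projection. Some network then approximates it on that ball within $O(N^{-2/(\kappa d)})$. The same bound holds for the network's depth error on the ball, and for the $\infty$-Wasserstein distance between its truncated sampler and $\MIC(\,\cdot\mid C_\alpha)$.
\end{remark}

\paragraph{Example 1.} On $\R^3$, let
\[
\mu_0(\theta)=(\|\theta\|^2-1)^2+3\theta_3^2+\theta_1,\qquad
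\mu=\mu_0-\min\mu_0 .
\]
Observe $Z=Y-\mu(\theta)$, where $Y$ is standard exponential. Then $R(Z,\theta)=e^{-\min\{Y,\mu(\theta)\}}$, so the exact IM contour at $z=0$ is $\pi=e^{-\mu}$. The critical points of $\mu$ are $(x,0,0)$ for the three roots of $4x^3-4x+1=0$. The Hessian there is $\operatorname{diag}(12x^2-4,\,4x^2-4,\,4x^2+2)$, which gives one minimum and two saddles, of indices one and two. Thus $\pi$ is a unimodal Morse contour of order two, and its shells between the saddle depths are tori. No continuous radial transport is injective, so a normalizing flow cannot satisfy the depth constraint. Theorem~\ref{thm:holder} still provides an exact MIC transport that is locally $1/2$-H\"older.

\subsection{Amortization over the Data}\label{sec:amortized}

Let $z$ range over a locally compact separable metric space $\mathcal Z$. Put $B=\mathcal Z\times(0,1)$, and for $b=(z,a)$ write
\[
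L_b=\{\theta:\pi_z(\theta)=a\},\qquad X=\{(b,\theta):\theta\in L_b\}.
\]
A chart is now a map $\phi$ on $O\times\R^m$, with $O\subseteq B$ open, such that $(b,y)\mapsto(b,\phi(b,y))$ is a homeomorphism onto an open subset of $X$. The sets $L_b^\circ$ and $\Sigma_b$ and the admissible kernels $(K^b)_{b\in B}$ are defined as before, using these charts. A point is regular whenever $\nabla_\theta\pi_z$ is jointly continuous and nonzero near it.

\begin{theorem}\label{thm:amortized}
Suppose that each $\pi_z$ is unimodal and satisfies Assumption~\ref{ass}, and that each $\Sigma_b$ is totally disconnected. Let $\pi_z(\theta)$ be jointly continuous, with $\{(z,\theta):z\in\mathcal Z_0,\ \pi_z(\theta)\ge\alpha\}$ compact for all compact $\mathcal Z_0\subseteq\mathcal Z$ and all $\alpha>0$. If $d\ge3$, assume also that there is a continuous selection $s(b)\in L_b^\circ$, $b\in B$. Then for every admissible kernel there is a continuous $T:\mathbb B^d\times\mathcal Z\to\TT$ such that, for all $z$,
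\[
T(\cdot,z)\in\Tc(\pi_z),\qquad T(\cdot,z)_\#F_U=\int_0^1K^{(z,a)}\dd a .
\]
The MIC kernel is admissible if each $\pi_z$ satisfies the hypotheses of Proposition~\ref{prop:mic} and the $\theta$-derivatives of $\pi_z(\theta)$ are jointly continuous where $\pi_z(\theta)<1$.
\end{theorem}

The proof is in Appendix~\ref{app:amortized}. When $\TT$ is convex and the gradient is jointly continuous, the selection exists if there is a direction $e$ such that every $t\mapsto\pi_z(\widehat\theta_z+te)$ has negative derivative for $t>0$. A continuous selection from the full shells $L_b$ is necessary, since fixing a source direction gives one.

\section{Concluding Remarks}\label{sec:conclude}

Under Assumption~\ref{ass}, unimodality is the exact condition for a continuous radial sampler to reach the whole parameter space. The cuts need not be star-shaped or even topological balls. When there is a second extremum, Proposition~\ref{prop:obstruction} shows that no continuous architecture can combine full coverage with an arbitrarily small uniform depth error.

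Two questions remain open for $d\ge3$. We have not characterized the continuously generated kernels that put mass on singular points, although Theorem~\ref{thm:main}(ii) approximates their mixtures. We also do not know whether the selection in Theorem~\ref{thm:amortized} always exists. Neither question arises in the plane.

\appendix

\section{Proof of Theorems}\label{sec:proofs}

Throughout, $\lambda$ is Lebesgue measure on a unit cube of the relevant dimension. We extend $\pi$ by zero to $\Sph^d$. The extension is continuous because the cuts are compact. We use two standard facts about a compact, totally disconnected set $D\subset\R^d$.
\begin{enumerate}[(T1)]
\item It can be covered by finitely many open sets of arbitrarily small diameter with pairwise disjoint closures. The boundaries of these sets miss $D$.
\item It separates no connected open subset of $\Sph^d$ \citep[Theorem~IV.4]{hurewicz1941}. If $d\ge3$, Alexander duality gives $H_1(\Sph^d\setminus D)\cong\check H^{d-2}(D)=0$.
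\end{enumerate}

\subsection{Proof of Proposition~\ref{prop:obstruction}}\label{app:obstruction}

We first consider a local maximum $\theta_0$, with value $a_0$. All nearby points of $L_{a_0}$ are local maxima and hence singular. By (T1), $\theta_0$ has an arbitrarily small open neighborhood $W$ with $\overline W\subset\TT$, with $\pi\le a_0$ on $W$, and with $a_1:=\max_{\partial W}\pi<a_0$. Take $2\varepsilon<a_0-a_1$ and let $W'=W\cap\{\pi>a_1+2\varepsilon\}$. If $T(u)\in W'$, then for every $t\in[0,1]$,
\[
\pi\{T(tu)\}\ge1-\|u\|-\varepsilon\ge\pi\{T(u)\}-2\varepsilon>a_1 .
\]
This path cannot meet $\partial W$, so $T(0)\in W$. If $a_0<1$, take also $\varepsilon<1-a_0$. Then $T(0)\notin W$, and $T$ misses $W'$. If there are two global maximizers, apply the argument to disjoint neighborhoods of them. At most one contains $T(0)$, so $T$ misses one of the two sets $W'$.

The remaining case is a local minimum with value $a_0$. Choose $W$ in the same way, with $\pi\ge a_0$ on $W$ and $a_1:=\min_{\partial W}\pi>a_0$. Take $\varepsilon<\min\{a_0,(a_1-a_0)/2\}$. Suppose that $T(u)\in W\cap\{\pi<a_1-2\varepsilon\}$. Along an outward ray from $u$ we have $\pi\circ T<a_1$, so $T$ stays in $W$. But $\pi\circ T<a_0$ near the unit sphere, a contradiction. \qed

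\subsection{Auxiliary Lemmas}

We use the notation of Section~\ref{sec:amortized}, which includes a single contour as the case $B=(0,1)$. The projection $X\to B$ is proper. Hence an open subset of $B\times\R^d$ containing the fiber over $b$ of a closed subset of $X$ also contains its fibers over all nearby points. Let $X^\circ$ be the open set of regular points of $X$. A \emph{section} is a continuous map $s$ on an open subset of $B$ with $s(b)\in L_b$. It is \emph{regular} if $s(b)\in L_b^\circ$ throughout.

\begin{lemma}\label{lem:chain}
\begin{enumerate}[(i)]
\item Let $W\subseteq\R^d$ be open. If two sections take values at $b$ in the same component of $L_b^\circ\cap W$, then near $b$ they are joined by a homotopy of regular sections with values in $W$.
\item If $B=(0,1)$ and each $L_a^\circ$ is nonempty and connected, there is a regular section over $B$.
\end{enumerate}
For a single contour that is smooth on $\{\pi<1\}$, both statements hold for smooth sections and homotopies, with ``noncritical'' in place of ``regular''.
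\end{lemma}

\begin{proof}
Each point of $L_b^\circ\cap W$ lies in a chart with values in $W$. Two sections whose values at $b$ lie in one such chart stay in it near $b$, and linear interpolation in the chart joins them. Being joined is therefore an equivalence relation that depends only on the values at $b$ and has open classes. This proves (i).

For (ii), divide $(0,1)$ into a locally finite sequence of intervals $[a_i,a_{i+1}]$, each with a regular section $s_i$ on a neighborhood. Near $a_i$, take a homotopy $H$ from $s_{i-1}$ to $s_i$ and use $H(a,t(a))$, where $t$ rises from zero to one. In the smooth case, use charts from the implicit function theorem and make each homotopy stationary near its ends.
\end{proof}

\begin{lemma}\label{lem:shell}
Suppose that each contour is unimodal and each $\Sigma_b$ is totally disconnected.
\begin{enumerate}[(i)]
\item If $d\ge3$, then $L_b\setminus D$ is nonempty and connected for every compact, totally disconnected $D\subset L_b$.
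\item If $d=2$, there is a fiber-preserving homeomorphism $B\times\Sph^1\to X$. In particular, every $\Sigma_b$ is empty and there is a regular section over $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $b=(z,a)$, and let $\Omega^+=\{\pi_z>a\}$ and $\Omega^-=\{\pi_z<a\}$ in $\Sph^d$. Every component of $\Omega^+$ contains a local maximum, which must be the mode. Every component of $\Omega^-$ contains a local minimum, which must lie in the connected set $\Sph^d\setminus\TT$. So both sets are connected. Since $L_b$ contains no local extremum, it is the boundary of each.

We first prove (i) by the usual unicoherence argument. Let $M=\Sph^d\setminus D$. The sets $M^\pm=\overline{\Omega^\pm}\setminus D$ are connected and closed in $M$. Their union is $M$ and their intersection is $L_b\setminus D$, which is nonempty by (T2). Suppose that this intersection splits into disjoint nonempty closed sets $N_0$ and $N_1$. Choose a continuous $f:M\to[0,1/2]$ equal to $0$ on $N_0$ and to $1/2$ on $N_1$. The map equal to $\pm f$ modulo one on $M^\pm$ is continuous into $\R/\mathbb Z$. Since $H_1(M)=0$, it lifts to a real function $\widetilde f$. Then $\widetilde f\mp f$ is constant on $M^\pm$, so $f$ is constant on $N_0\cup N_1$, a contradiction.

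Now let $d=2$. The same argument with $D=\varnothing$ shows that $L_b$ is a continuum. If a continuum is not locally connected, the points at which it is not connected im kleinen include a nondegenerate continuum \citep[Chapter~5]{nadler1992}. Here such points lie in $\Sigma_b$, so $L_b$ is locally connected. A locally connected continuum separating two points of $\Sph^2$ contains a Jordan curve separating them \citep[\S61]{kuratowski1968}. Thus some Jordan curve $\Gamma\subseteq L_b$ separates $\Omega^+$ from $\Omega^-$. Since $L_b=\overline{\Omega^+}\cap\overline{\Omega^-}\subseteq\Gamma$, every shell is a Jordan curve.

We next show that these curves are continuous in $b$ for the Fr\'echet distance. Regular points are dense in $L_b$, so finitely many of them cut it into arcs of diameter less than a given $\varepsilon$. Choose charts $\phi_i$ centered at these points such that the arcs $\phi_i(b,[-1,1])$ are disjoint and have diameter less than $\varepsilon$. Removing the open arcs $\phi_i(b,(-1,1))$ leaves disjoint closed arcs. Enclose these in disjoint open sets $N_i$ of diameter less than $2\varepsilon$. For $b'$ near $b$, properness puts $L_{b'}\setminus\bigcup_i\phi_i(b',(-1,1))$ inside $\bigcup_iN_i$. This set is a union of closed arcs with endpoints $\phi_i(b',\pm1)$, and each $N_i$ contains exactly two endpoints. Hence each $N_i$ contains exactly one arc. Matching corresponding arcs gives a homeomorphism $L_b\to L_{b'}$ that moves points by at most $2\varepsilon$.

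Finally, let $f_b$ be the Riemann map from the disc onto $\Omega^+$ with $f_b(0)=\widehat\theta_z$ and $f_b'(0)>0$. It extends to a homeomorphism of the closures. The mode is continuous in $z$, by uniqueness and joint compactness of the cuts. Rad\'o's theorem states that Fr\'echet convergence of Jordan curves implies uniform convergence of the normalized Riemann maps on the closed disc \citep[Chapter~2]{pommerenke1992}. So $(b,\omega)\mapsto(b,f_b(\omega))$ is a continuous proper bijection from $B\times\Sph^1$ to $X$, and hence a homeomorphism.
\end{proof}

\begin{lemma}\label{lem:loop}
There are a continuous $g:[0,1]\to\R^m$ with $g(0)=g(1)=0$ and a weakly continuous family $(M_y)_{y\in\R^m}$ of subprobability measures on $[0,1]$ with the following properties. Each $M_y$ is concentrated on $g^{-1}(y)$, we have $M_0\ne0$, and each nonempty open subinterval has positive $M_y$-mass for some $y$.
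\end{lemma}

\begin{proof}
Milyutin's lemma gives a continuous map $f$ from the Cantor set onto $[-1,1]^m$ and a weakly continuous probability kernel $N_y$ concentrated on $f^{-1}(y)$ \citep[see][]{pelczynski1968}. Put $N_y'=(1-\|y\|_\infty)N_y$ on the cube and $N_y'=0$ outside it.

Enumerate the rational open subintervals $I_1,I_2,\dots$ of $(0,1)$, and start with $g_0=0$. Suppose that $g_{n-1}$ and Cantor sets $D_1,\dots,D_{n-1}$ have been chosen. Take an interval inside $I_n$ that misses these sets and on which $\|g_{n-1}-y_n\|_\infty\le2^{-n}$ for some $y_n$, with $y_1=0$. Choose a copy $D_n$ of the Cantor set in its interior. By Tietze's theorem, we can change $g_{n-1}$ inside this interval, by at most $2^{1-n}$ in each coordinate, to obtain a continuous $g_n$ equal to $y_n+2^{-n}f$ on $D_n$. Take $g=\lim g_n$ and $M_y=\sum_n2^{-n}N'_{2^n(y-y_n)}$, with the $n$th term placed on $D_n$.
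\end{proof}

The next lemma is the core of Theorems~\ref{thm:main} and~\ref{thm:amortized}. Its first step adapts the Hahn--Mazurkiewicz construction to a family of sets. Lifting to an interval and taking quantiles is modeled on the fixed-support theory of \citet{blumenthal1972} and \citet{schoenfeld1975}.

\begin{lemma}\label{lem:represent}
Suppose that each $L_b^\circ$ is connected, each $\Sigma_b$ is totally disconnected, and there is a regular section $s$ over $B$. For every admissible kernel there is a continuous $G:B\times[0,1]\to\TT$ with $G(b,t)\in L_b$ and $G(b,\cdot)_\#\lambda=K^b$ for all $b$.
\end{lemma}

\begin{proof}
\emph{Step 1: covering the shells.}
Exhaust $B$ by compact sets $B_n\subseteq\operatorname{int}B_{n+1}$. We first find increasing compact sets $Y_n$ with union $X^\circ$ such that, for $b\in B_n$, every point of $L_b^\circ$ can be joined to the fiber of $Y_n$ by a path in $L_b^\circ$ of diameter less than $2^{-n}$.

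Given $b_0\in B_n$, cover $\Sigma_{b_0}$ as in (T1) by sets $W_i$ of diameter less than $2^{-n}$ whose closures miss $s(b_0)$. For $b$ in a compact neighborhood $O$ of $b_0$, the union $W=\bigcup_iW_i$ contains $\Sigma_b$ and misses $s(b)$. The set $\{(b,x)\in X:b\in O,\ x\notin W\}$ is then a compact subset of $X^\circ$. If $x\in L_b^\circ\cap W_i$, follow a path in the connected manifold $L_b^\circ$ from $x$ to $s(b)$ until it first meets $\partial W_i$. This reaches the compact set along a path of diameter less than $2^{-n}$. Finitely many sets $O$ cover $B_n$. Taking unions and enlarging them gives the sets $Y_n$.

We now construct continuous maps $\Phi_n(b,t)\in L_b^\circ$ on $B\times[0,1]$ whose images in $X$ increase with $n$ and contain $Y_n$. Start with $\Phi_0(b,t)=s(b)$ and $B_0=Y_0=\varnothing$. Given $\Phi_n$ and $(b,x)\in Y_{n+1}$, choose a path in $L_b^\circ$ from some $\Phi_n(b,t)$ to $x$, and an open set $W$ containing it. If $b\in B_n$, arrange that $\operatorname{diam}W<2^{-n}$. Apply Lemma~\ref{lem:chain}(i), and then follow a Peano curve filling a cube in a chart centered at $x$. This gives a continuous family of paths $\gamma(b',\cdot)$ in $L_{b'}^\circ\cap W$, for $b'$ in a neighborhood $O$ of $b$. The paths start at $\Phi_n(b',t)$ and cover a neighborhood of $(b,x)$ in $X$. If $b\notin B_n$, take $O$ disjoint from $B_n$.

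Let $\chi:B\to[0,1]$ be continuous, compactly supported in $O$, and equal to one near $b$. Follow $\gamma(b',\cdot)$ up to time $\chi(b')$ and then return. This is a loop based at $\Phi_n(b',t)$, and it extends continuously to all $b'\in B$ as a constant loop. Finitely many such loops cover $Y_{n+1}$. Reparametrize $\Phi_n$ by a nondecreasing surjection of $[0,1]$ that is close to the identity and pauses at their base times. Run the loops during the pauses. The resulting map $\Phi_{n+1}$ can be made to satisfy $\|\Phi_{n+1}-\Phi_n\|\le2^{1-n}$ on $B_n\times[0,1]$. The limit $\Phi$ is continuous, and compactness of $[0,1]$ gives
\[
L_b^\circ\subseteq\Phi(b,[0,1])\subseteq L_b .
\]

\emph{Step 2: inserting loops that carry mass.}
Suppose that $\Phi(b_0,t_0)$ is regular. Shrinking and translating a chart, we may assume that $\phi(b,0)=\Phi(b,t_0)$ for $b$ in a neighborhood $O$ of $b_0$. Take a continuous $\chi:B\to[0,1]$ with compact support in $O$ and $\chi(b_0)>0$. With $g$ and $M_y$ from Lemma~\ref{lem:loop}, define, whenever $\chi(b)>0$,
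\[
\ell(b,\tau)=\phi\{b,\chi(b)g(\tau)\},\qquad
M^\ell_{b,\phi(b,y)}=\chi(b)\,M_{y/\chi(b)} .
\]
Elsewhere set $\ell(b,\tau)=\Phi(b,t_0)$ and $M^\ell_{b,x}=0$. Then $\ell$ is a continuous family of loops. The measure $M^\ell_{b,x}$ is concentrated on $\{\tau:\ell(b,\tau)=x\}$. It is weakly continuous on $X$, because it vanishes outside a compact subset of the chart and has mass at most $\chi(b)$. By making $\chi$ small, we can make the loops uniformly small.

For each $n$, the set $\{(b,t):|t-t_0|<2^{-n},\ M^\ell_{b,\Phi(b,t)}\ne0\}$ is a neighborhood of $(b_0,t_0)$. Cover the compact set $\{(b,t):(b,\Phi(b,t))\in Y_n\}$ by finitely many such neighborhoods, using loops of diameter at most $2^{-n}$. Enumerate all the loops as $\ell_j$, $j\ge1$, with base times $t_j$, cutoffs $\chi_j$ and measures $M^j$. Their diameters tend to zero uniformly in $b$, and
\begin{equation}\label{eq:dense}
\Phi(b,t)\in L_b^\circ\ \Longrightarrow\
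\inf\bigl\{|t_j-t|:M^j_{b,\Phi(b,t)}\ne0\bigr\}=0 .
\end{equation}

Write $i\prec j$ if $(t_i,i)$ precedes $(t_j,j)$ lexicographically. Let $I_j\subset[0,2]$ be the closed interval of length $2^{-j}$ with left endpoint $t_j+\sum_{i\prec j}2^{-i}$. These intervals have disjoint interiors. Let $h(v)$ be the length of $[0,v]\setminus\bigcup_jI_j$. Then $h:[0,2]\to[0,1]$ is a continuous nondecreasing surjection, and $h=t_j$ on $I_j$. Transfer $\ell_j$ and $M^j$ affinely to $I_j$, and put
\[
\Psi(b,v)=\Phi\{b,h(v)\}+\sum_j\{\ell_j(b,v)-\Phi(b,t_j)\}\,\mathbb I(v\in I_j).
\]
The summands are continuous, are nonzero on disjoint sets, and tend to zero uniformly. So $\Psi$ is continuous, and $\Psi(b,v)\in L_b$.

\emph{Step 3: lifting the kernel.}
By Step 1 and \eqref{eq:dense}, the weakly continuous family $\sum_j2^{-j}M^j_{b,x}$ is nonzero on $X^\circ$. Normalize it to a probability kernel $\overline M_{b,x}$, and let
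\[
\widetilde K^b=\int_{L_b^\circ}\overline M_{b,x}\,K^b(\mathrm dx).
\]
Then $\Psi(b,\cdot)_\#\widetilde K^b=K^b$. For $f\in C[0,2]$, the function $(b,x)\mapsto\int f\dd\overline M_{b,x}$, extended by zero to $X$, is bounded and is continuous on the open set $X^\circ$. Since $K^b(L_b^\circ)=1$, the continuous mapping theorem shows that $\widetilde K^b$ is weakly continuous in $b$.

We claim that $\Psi(b,\cdot)$ is constant on every open interval $I$ with $\widetilde K^b(I)=0$. The function $x\mapsto\overline M_{b,x}(I)$ is lower semicontinuous, and $K^b$ charges all nonempty open subsets of $L_b^\circ$. So this function vanishes on $L_b^\circ$. By Lemma~\ref{lem:loop}, $I$ meets no $I_j$ with $\chi_j(b)>0$. Thus $\Psi(b,\cdot)=\Phi\{b,h(\cdot)\}$ on $I$. If $\Phi(b,t)$ were regular for some $t$ in the interior of $h(I)$, then \eqref{eq:dense} would give $j$ with $\chi_j(b)>0$ and $t_j$ in that interior. Monotonicity of $h$ would force $I_j\subseteq I$, a contradiction. Therefore either $h(I)$ is a point, or $\Phi(b,\cdot)$ maps its interior into the totally disconnected set $\Sigma_b$. The claim follows in both cases.

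\emph{Step 4: taking quantiles.}
Define $G(b,t)=\Psi(b,v)$, where $v$ is any solution of
\begin{equation}\label{eq:quantile}
\widetilde K^b([0,v))\le t\le\widetilde K^b([0,v]).
\end{equation}
The solutions form a nonempty closed interval with $\widetilde K^b$-null interior, so $G$ is well defined by Step 3. By weak continuity, \eqref{eq:quantile} defines a closed set of triples $(b,t,v)$. Since $[0,2]$ is compact and $\Psi$ is continuous, $G$ is continuous. The quantile transform gives $G(b,\cdot)_\#\lambda=K^b$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first show that (a) implies (b). Lemmas~\ref{lem:chain} and~\ref{lem:shell} verify the hypotheses of Lemma~\ref{lem:represent} with $B=(0,1)$. As in \citet{kim2026}, we use the continuous distribution function $F_{V_1}$ of the first coordinate of $V$ to extract a uniform variable. Set
\begin{equation}\label{eq:T}
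T(u)=G\bigl(1-\|u\|,\,F_{V_1}(u_1/\|u\|)\bigr)\quad(u\ne0),\qquad T(0)=\widehat\theta .
\end{equation}
The compact cuts decrease to $\{\widehat\theta\}$ as $a\uparrow1$, so $T$ is continuous at the origin as well. It obeys the depth constraint, and $T\{(1-a)V\}\sim K^a$ for every $a$.

We next show that admissible distributions exist and have full support, without assuming unimodality. This gives (b)$\Rightarrow$(c). For $a\in(0,1)$, the shell $L_a$ separates $\Sph^d$, so $L_a^\circ\ne\varnothing$ by (T2). Choose countably many charts $\phi_i$ and continuous, compactly supported functions $f_i\ge0$ on their domains. Require that $\int f_i(a,y)\dd y\le2^{-i}$ and that the images of the sets $\{f_i>0\}$ cover the regular points. Normalizing $\sum_i\phi_i(a,\cdot)_\#\{f_i(a,y)\dd y\}$ gives an admissible kernel $K_0^a$. On any open ball in $\TT$, Assumption~\ref{ass} makes $\pi$ nonconstant, so some shell separates the ball. By (T2), the ball contains a regular point. It therefore meets $L_a^\circ$ for an interval of depths $a$, and every admissible distribution charges it.

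Proposition~\ref{prop:obstruction} gives (c)$\Rightarrow$(a), which completes (i). Applied to $\int_0^1K_0^a\dd a$, it also shows that the equality in (ii) requires unimodality.

We now prove the other direction of (ii). The set $\Cinn$ is closed in total variation. By \eqref{eq:kz} and (i), it suffices to approximate any $Q=\int_0^1K^a\dd a\in\Cinn$ by admissible distributions. Since almost every shell is regular, $Q$ gives no mass to the singular points. Given $\varepsilon>0$, choose finitely many disjoint Borel sets $E_i$, each in a compact subset of a chart, whose union $E$ has $Q(E)\ge1-\varepsilon$. In chart coordinates, $a\mapsto K^a|_{E_i}$ is a measurable map into the compact metrizable space of subprobability measures on a fixed cube. By Lusin's theorem, all these maps are continuous on a compact set $F\subset(0,1)$ of length at least $1-\varepsilon$. Interpolate them linearly across the gaps of $F$, and extend them constantly beyond its ends. Multiply each by a cutoff that equals one on $\pi(E_i)$ and is compactly supported in the depth interval of its chart. Summing gives weakly continuous finite measures $\mu^a$ on $L_a^\circ$, with $\mu^a=K^a|_E$ for $a\in F$. The normalization of $\mu^a+\varepsilon K_0^a$ is admissible. For $a\in F$ it dominates $K^a|_E/(1+\varepsilon)$, so its total variation distance from $K^a$ is at most $K^a(E^c)+\varepsilon$. The two mixtures are thus within $3\varepsilon$.

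We finally prove (iii). By continuity, the depth constraint holds at every $u\in\mathbb B^d$. Any $\theta\in\TT$ is a limit of points $T(u_n)$, and then $\|u_n\|\to1-\pi(\theta)<1$. A subsequence converges to some $u\in\mathbb B^d$ with $T(u)=\theta$. So $T$ maps each sphere onto its shell and each closed ball onto its cut. Hence the law of $T\{(1-a)V\}$ has support $L_a$, and it is weakly continuous by bounded convergence. It is admissible whenever $\Sigma_a=\varnothing$ for all $a<1$. For $d=2$, this condition follows from (i) and Lemma~\ref{lem:shell}(ii). \qed

\subsection{Proof of Proposition~\ref{prop:mic}}\label{app:mic}

Near a noncritical point, the shells are graphs that vary continuously in $C^1$. Their surface measures therefore vary continuously there. It remains to show that area cannot concentrate at a critical point $\theta_*$.

For some $k\ge1$, the polynomial $e\mapsto\partial_e^k\pi(\theta_*)$ is nonzero. Choose a basis of unit vectors $e_1,\dots,e_d$ such that no $\partial_{e_i}^k\pi$ vanishes on a small ball about $\theta_*$. By Rolle's theorem, a line parallel to $e_i$ meets any shell at most $k$ times in this ball. Let $n$ be the unit normal to the shell, and let $W_r$ be the ball of radius $r$ about $\theta_*$. The area formula for the projections along the $e_i$ gives, for small $r$ and uniformly in $a$,
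\[
\operatorname{Area}(L_a\cap W_r)
\le C\sum_{i=1}^d\int_{L_a\cap W_r}|\langle n,e_i\rangle|\dd\operatorname{Area}
\le C'r^m .
\]
A partition of unity now shows that the surface measures are finite and weakly continuous. They give no mass to the finitely many critical points of a shell. They charge each nonempty open subset of $L_a^\circ$, since such a set contains a noncritical point. Thus $(\nu_a)$ is admissible. In particular, $\MIC$ has full support, and the last assertion follows from Theorem~\ref{thm:main}(i). \qed

\subsection{Proof of Theorem~\ref{thm:holder}}\label{app:holder}

We first prove (ii). We have $(1-\pi(\theta))^{2/\kappa}\le C\|\theta-\widehat\theta\|^2$ near the mode, and $T(0)=\widehat\theta$. Hence $\|T(u)-T(0)\|\ge c\|u\|^{1/\kappa}$ for small $u$. If $T_\#F_U$ has full support, Theorem~\ref{thm:main}(iii) gives $u_*$ with $T(u_*)=\theta_*$. For $u$ near $u_*$ on the same ray,
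\[
\|u-u_*\|=|\pi\{T(u)\}-\pi(\theta_*)|\le C\|T(u)-T(u_*)\|^2 .
\]
This proves (ii).

For (i), we use the triangular map of \citet{rosenblatt1952} and \citet{knothe1957}. For a positive function $\rho$ on a unit cube, let $\KR[\rho]$ be the increasing triangular map sending $\lambda$ to the probability measure proportional to $\rho\lambda$. Its $i$th component depends only on the first $i$ coordinates, and $\KR[1]$ is the identity. On any class of functions with common positive upper and lower bounds and a common Lipschitz bound,
\begin{equation}\label{eq:KR}
\|\KR[\rho](x)-\KR[\rho'](x')\|\le C\bigl(\|x-x'\|+\|\rho-\rho'\|_\infty\bigr).
\end{equation}
Indeed, each conditional distribution function is a ratio of integrals whose denominator is bounded below. It is therefore Lipschitz in its arguments and in $\rho$, and its slope in its own variable is bounded below. Inverting these functions one at a time gives \eqref{eq:KR}.

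Choose $J=[\alpha_0,\alpha_1]\subset(0,1)$ with all saddle depths in its interior, and with $C_{\alpha_1}$ inside a Morse chart at the mode. The main task is the following lemma. Its source has twice the dimension of the shells. We will fill that source by a $1/2$-H\"older map at the end.

\begin{lemma}\label{lem:lipschitz}
There is $G:J\times[0,1]^{2m}\to\TT$ with $G(a,x)\in L_a$, with $G(a,\cdot)_\#\lambda=\nu_a$, and with
\[
\|G(a,x)-G(a',x')\|\le C\bigl(|a-a'|^{1/2}+\|x-x'\|\bigr).
\]
\end{lemma}

If $d=2$, every shell is a Jordan curve by Lemma~\ref{lem:shell}, so there are no saddles. We then take $J$ to be a single point and parametrize its shell by arclength, using the first coordinate of $x$. In the proof below we may therefore assume $m\ge2$.

\begin{proof}[Proof of Lemma~\ref{lem:lipschitz}]
We write $\lesssim$ and $\asymp$ for inequalities up to constants depending on $\pi$, on $J$, and on finitely many choices made below. For Lipschitz maps, a derivative bound means a bound on the local Lipschitz constant. It suffices to work over the interior of $J$, since $G$ then extends by continuity and $\nu_a$ is weakly continuous.

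\emph{Step 1: local graphs.}
Put $\delta=\|\nabla\pi\|$ and $n=\nabla\pi/\delta$. Near $\pi^{-1}(J)$, the function $\delta$ is Lipschitz, $\|Dn\|\lesssim\delta^{-1}$, and $\|D^2n\|\lesssim\delta^{-2}$. Choose $r_0>0$ such that, for every noncritical $c\in\pi^{-1}(J)$,
\begin{equation}\label{eq:gradient}
\|x-c\|\le2r_0\delta(c)\ \Longrightarrow\
x\in\TT\ \text{ and }\ \|\nabla\pi(x)-\nabla\pi(c)\|\le\delta(c)/10 .
\end{equation}
Consider the cylinder
\[
\Cyl(c)=\{c+v+t\,n(c):v\perp n(c),\ \|v\|\le r_0\delta(c),\ |t|\le r_0\delta(c)\}.
\]
By \eqref{eq:gradient}, the shell through $c$ meets it in a smooth graph $P(c,v)=c+v+t(c,v)n(c)$ over the whole base, with $|t(c,v)|\le\|v\|/9$. Differentiate $\pi\{P(c,v)\}=\pi(c)$ along a path of pairs $(c,v)$. Since $|t|\,\|Dn(c)\|\lesssim1$ and $\langle\nabla\pi(P),n(c)\rangle\ge0.9\,\delta(c)$, we obtain
\begin{equation}\label{eq:P}
\|\dot P\|\lesssim\|\dot c\|+\|\dot v\| .
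\end{equation}
Fix $\varepsilon=r_0/(2\sqrt m)$.

\emph{Step 2: finitely many branches.}
By Lemmas~\ref{lem:chain} and~\ref{lem:shell}, there is a smooth section $s$ through noncritical points. We construct finitely many continuous maps $c_j(a,w)\in L_a$ on $J\times[0,1]$, with $c_j(a,1)=s(a)$, having the following properties. Here $\delta_j=\delta\circ c_j$.
\begin{enumerate}[(B1)]
\item Either $c_j$ is smooth and $\delta_j\asymp1$, or there is a saddle depth $a_j$ such that $c_j$ is smooth off $(a_j,0)$ and $\delta_j\asymp w+|a-a_j|^{1/2}$. In both cases,
\[
\|\partial_wc_j\|\lesssim1,\qquad
\|\partial_ac_j\|\lesssim\delta_j^{-1},\qquad
\|\partial_a\partial_wc_j\|\lesssim\delta_j^{-2}.
\]
\item For every noncritical $x\in\pi^{-1}(J)$, there are $j$ and $w$ with $\|x-c_j(\pi(x),w)\|\le\varepsilon\delta(x)/8$.
\end{enumerate}

At a saddle $\theta_*$, take a Morse chart $\psi$ with $\pi\{\psi(y,y')\}=\pi(\theta_*)+\|y\|^2-\|y'\|^2$. For unit vectors $\omega,\omega'$ in the two factors, put
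\[
e(a,w)=\psi\bigl(\omega\operatorname{Re}\sqrt{t+iw^2},\ \omega'\operatorname{Im}\sqrt{t+iw^2}\bigr),
\qquad t=a-\pi(\theta_*),
\]
with the square root in the closed first quadrant. Then $e(a,w)\in L_a$. The argument of $\psi$ is smooth off $(t,w)=(0,0)$ and has norm $(t^2+w^4)^{1/4}$. It is homogeneous of degree one under $(t,w)\mapsto(r^2t,rw)$. This gives the estimates in (B1) near $(\pi(\theta_*),0)$. Every point $\psi(y,y')$ near $\theta_*$ has the form $e(a,w)$ for suitable $\omega,\omega'$, with $w^2=2\|y\|\|y'\|$. Since $\delta\{\psi(y,y')\}\asymp\|(y,y')\|$, a sufficiently fine finite net of pairs $(\omega,\omega')$ gives (B2) near $\theta_*$.

Each of these local maps extends to a branch. For a small $w_0>0$, Lemmas~\ref{lem:chain} and~\ref{lem:shell} join $e(\cdot,w_0)$ to $s$ through noncritical points, over an interval $O$ about $\pi(\theta_*)$. Smooth concatenation gives a map $\widetilde c$ on $O\times[0,1]$ that equals $e$ for small $w$ and equals $s$ at $w=1$. Take a smooth cutoff $\chi$, compactly supported in $O$ and equal to one near $\pi(\theta_*)$. Set $c_j(a,w)=\widetilde c\{a,1-\chi(a)(1-w)\}$ for $a\in O$, and $c_j(a,w)=s(a)$ otherwise. Then (B1) holds.

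Outside the neighborhoods of the saddles there remains a compact set of noncritical points. Through each of them take a smooth local section, and join it to $s$ in the same way. The resulting branch gives (B2), with $w=0$, on a neighborhood of that point. Finitely many such branches suffice.

We also need tangent frames along the branches. Choose a smooth family of linear isometries $E(a):\R^m\to n\{s(a)\}^\perp$. With $n_j=n\circ c_j$, solve for $w>0$
\[
\partial_wE_j=\Omega_jE_j,\qquad E_j(a,1)=E(a),\qquad
\Omega_j=(\partial_wn_j)n_j^\top-n_j(\partial_wn_j)^\top .
\]
The matrix $\Omega_j$ is skew-symmetric and $\Omega_jn_j=\partial_wn_j$. So $E_j$ is an isometry onto $n_j^\perp$. By (B1), $\|\Omega_j\|\lesssim\delta_j^{-1}$ and $\|\partial_a\Omega_j\|\lesssim\delta_j^{-3}$. Variation of constants, with an orthogonal propagator, gives
\begin{equation}\label{eq:frames}
\|\partial_wE_j\|\lesssim\delta_j^{-1},\qquad
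\|\partial_aE_j\|\lesssim1+\int_w^1\delta_j(a,v)^{-3}\dd v\lesssim\delta_j^{-2}.
\end{equation}

\emph{Step 3: a reference sampler.}
As in a Whitney cover, we place a patch of size comparable to $\delta_j$ around each point of a branch. Choose $\gamma>0$ with $\gamma w\le\delta_j/2$ for all $j,a,w$. Let $\mathbf 1=(1,\dots,1)\in\R^m$. For $w>0$, $\zeta\in[0,1]^m$ and $\vartheta\in[0,1]$, define
\[
\Psi_j(a,w,\zeta,\vartheta)
=P\Bigl(c_j,\ \varepsilon E_j\bigl\{\delta_j(2\zeta-\mathbf 1)+\gamma w\vartheta\mathbf 1\bigr\}\Bigr).
\]
The tangent vector has norm at most $3r_0\delta_j/4$. So $\Psi_j\in L_a$ is well defined, and $\delta(\Psi_j)\asymp\delta_j$. From (B1), \eqref{eq:P} and \eqref{eq:frames},
\begin{equation}\label{eq:Psi}
\|\partial_a\Psi_j\|\lesssim\delta_j^{-1},\quad
\|\partial_w\Psi_j\|\lesssim1,\quad
\|\partial_\zeta\Psi_j\|\lesssim\delta_j,\quad
\|\partial_\vartheta\Psi_j\|\lesssim w .
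\end{equation}

The variable $\vartheta$ smooths the edges of the patch. For uniform $(\zeta,\vartheta)$ and $0<\ell\le1/2$, the vector $2\zeta-\mathbf 1+\ell\vartheta\mathbf 1$ has density
\[
k(\ell,y)=2^{-m}\ell^{-1}
\Bigl(\min\{\ell,\,1+\min_iy_i\}-\max\{0,\,\max_iy_i-1\}\Bigr)_+ .
\]
This is at most $2^{-m}$, with equality for $\|y\|_\infty\le1/2$, and it vanishes for $\|y\|_\infty\ge3/2$. Its local Lipschitz constant in $(\ell,y)$ is $O(1/\ell)$.

Push the measure $w^{m-1}\dd w\dd\zeta\dd\vartheta$ forward by $\Psi_j(a,\cdot)$ and sum over $j$. With respect to surface measure on $L_a$, the result has density
\begin{equation}\label{eq:p}
p(x)=\sum_j\int_0^1\frac{w^{m-1}}{(\varepsilon\delta_j)^m}\,
k\!\left(\frac{\gamma w}{\delta_j},\frac{E_j^\top(x-c_j)}{\varepsilon\delta_j}\right)
\langle n(x),n_j\rangle\,\mathbb I\{x\in\Cyl(c_j)\}\dd w .
\end{equation}
The factor $\langle n(x),n_j\rangle$ is the Jacobian of the projection onto the tangent plane. All branch quantities are evaluated at $(\pi(x),w)$, so $p$ is a single function on the noncritical points of $\pi^{-1}(J)$. We claim that
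\begin{equation}\label{eq:pbounds}
p(x)\asymp1,\qquad\|\nabla p(x)\|\lesssim\delta(x)^{-1}.
\end{equation}

Where an integrand is nonzero, \eqref{eq:gradient} gives $\delta_j\asymp\delta(x)$ and $\langle n(x),n_j\rangle\ge1/2$. In particular, $w\lesssim\delta(x)$. Hence $p(x)\lesssim\delta(x)^{-m}\int_0^{C\delta(x)}w^{m-1}\dd w\lesssim1$. For the lower bound, (B1) and (B2) give an index $j$ and an interval of values $w$, of length $\gtrsim\delta(x)$, on which
\[
\|x-c_j\|\le\varepsilon\delta(x)/4\le\varepsilon\delta_j/2 .
\]
There $k=2^{-m}$ and the indicator is one. The integral of $w^{m-1}$ over this interval is $\gtrsim\delta(x)^m$, so $p(x)\gtrsim1$.

We turn to the gradient. The indicator causes no jump: if $x\in\partial\Cyl(c_j)$, then $x$ lies on the graph above $\|v\|=r_0\delta_j$, and the factor $k$ vanishes near $x$. Differentiating through $a=\pi(x)$ contributes a factor $\delta(x)$. So, on the support of the integrand, $c_j$ and $\delta_j$ have bounded $x$-derivatives. The $x$-derivatives of $E_j$, $n_j$, $n(x)$ and both arguments of $k$ are $O(\delta(x)^{-1})$. The Lipschitz constant of $k$ there is $O(\delta(x)/w)$. On a small ball about $x$, the integrand thus has Lipschitz constant $O(w^{m-2}\delta(x)^{-m})$, and it vanishes unless $w\le C\delta(x)$. Since $m\ge2$, integration in $w$ proves \eqref{eq:pbounds}.

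\emph{Step 4: exact reweighting.}
Let $\rho_j=1/(p\circ\Psi_j)$. By \eqref{eq:p},
\begin{equation}\label{eq:area}
\sum_j\Psi_j(a,\cdot)_\#\bigl(\rho_j\,w^{m-1}\dd w\dd\zeta\dd\vartheta\bigr)=\operatorname{Area}|_{L_a}.
\end{equation}
By \eqref{eq:Psi} and \eqref{eq:pbounds},
\[
\rho_j\asymp1,\qquad
\|\partial_{\zeta,\vartheta}\rho_j\|\lesssim1,\qquad
|\partial_w\rho_j|\lesssim\delta_j^{-1},\qquad
|\partial_a\rho_j|\lesssim\delta_j^{-2}.
\]
Put $\Lambda(a)=1+\sum_{\theta_*}|a-\pi(\theta_*)|^{-1/2}$, where the sum is over the saddles. Then $\delta_j^{-1}\lesssim\min\{\Lambda(a),w^{-1}\}$. Define
\[
H_j(a,w,\zeta,\vartheta)=\Psi_j\bigl(a,w,\KR[\rho_j(a,w,\cdot)](\zeta,\vartheta)\bigr),
\]
with $\vartheta$ last in the triangular order. Changing $\vartheta$ then changes only the last argument of $\Psi_j$. Hence \eqref{eq:KR} and \eqref{eq:Psi} give
\begin{equation}\label{eq:H}
\|\partial_aH_j\|\lesssim\Lambda,\qquad
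\|\partial_wH_j\|+\|\partial_\zeta H_j\|\lesssim1,\qquad
\|\partial_\vartheta H_j\|\lesssim w .
\end{equation}

We next match the law of $w$. Let
\[
F_j(a,w)=\int_0^wv^{m-1}\!\int\rho_j(a,v,\zeta,\vartheta)\dd\zeta\dd\vartheta\dd v,
\qquad S_j(a)=F_j(a,1).
\]
Then $F_j\asymp w^m$ and $\partial_wF_j\asymp w^{m-1}$. The function $F_j$ is continuous in $a$ by dominated convergence. Away from the saddle depths,
\[
|\partial_aF_j|\lesssim\Lambda\int_0^wv^{m-2}\dd v\lesssim\Lambda w^{m-1}.
\]
Define $w_j(a,r)$ for $r\in(0,1]$ by $F_j(a,w_j)=S_j(a)r^m$. The preceding bounds yield
\begin{equation}\label{eq:w}
w_j\asymp r,\qquad w_j(a,1)=1,\qquad
|\partial_rw_j|\lesssim1,\qquad|\partial_aw_j|\lesssim\Lambda .
\end{equation}

Both $r$ and $\vartheta$ can be extracted from one point $\xi\in[0,1]^m$. Let $r\ge r'$ be the two largest of the numbers $|2\xi_i-1|$, and put $\vartheta=(r'/r)^{m-1}$. Under $\lambda$, the variables $r^m$ and $\vartheta$ are independent and uniform. Moreover, $r$ is Lipschitz and $\|\nabla\vartheta\|\lesssim1/r$. Set
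\[
G_j(a,\xi,\zeta)=H_j\{a,w_j(a,r),\zeta,\vartheta\}.
\]
The last bound in \eqref{eq:H} cancels the factor $1/r$, because $w_j\asymp r$. So \eqref{eq:H} and \eqref{eq:w} show that $G_j$ is Lipschitz in $(\sigma,\xi,\zeta)$, where $\sigma=\int_{\alpha_0}^a\Lambda$. In particular, it extends to $r=0$. Its law under $\lambda$ is the $j$th term of \eqref{eq:area} divided by $S_j(a)$.

\emph{Step 5: joining the branches.}
On the two faces $\xi_1=0$ and $\xi_1=1$, we have $r=w_j=1$, and $\vartheta$ depends only on $\xi_2,\dots,\xi_m$. At $w=1$, the maps $c_j$, $\delta_j$ and $E_j$ do not depend on $j$, and hence neither does $H_j$. So all the maps $G_j$ restrict to one and the same function on both faces.

Divide the $\xi_1$-interval into consecutive pieces of lengths $S_j(a)/\sum_iS_i(a)$. On the $j$th slab, let $G$ be $G_j$ with its first coordinate rescaled. The lengths are bounded below and are Lipschitz in $\sigma$, and the maps agree on the common faces. Therefore $G$ is Lipschitz in $(\sigma,\xi,\zeta)$. By \eqref{eq:area}, $G(a,\cdot)_\#\lambda=\nu_a$. Since $|\sigma(a)-\sigma(a')|\lesssim|a-a'|^{1/2}$, the lemma follows.
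\end{proof}

We now extend $G$ to all depths. For $a\le\alpha_0$, the flow of $\nabla\pi/\|\nabla\pi\|^2$ gives diffeomorphisms $\beta_a:L_{\alpha_0}\to L_a$. Write $\nu_a=(\beta_a)_\#(q_a\nu_{\alpha_0})$, where $q_a$ is positive and jointly smooth, and $q_{\alpha_0}=1$. With $G_0=G(\alpha_0,\cdot)$, set
\begin{equation}\label{eq:extend}
G(a,\cdot)=\beta_a\circ G_0\circ\KR[q_a\circ G_0].
\end{equation}
This map has law $\nu_a$ and agrees with $G_0$ at $\alpha_0$. It is locally Lipschitz in $(a,x)$ by \eqref{eq:KR}.

For $a\ge\alpha_1$, take a Morse chart $\psi$ at the mode with $\{1-\pi(\psi(y))\}^{2/\kappa}=\|y\|^2$. Then $L_a=\psi(\tau\Sph^m)$, where $\tau=(1-a)^{1/\kappa}$. The area element of $\omega\mapsto\psi(\tau\omega)$ is $\tau^m$ times a function that is smooth and positive up to $\tau=0$. Use \eqref{eq:extend} again, starting from $\alpha_1$ and taking $\beta_a$ to be radial scaling in this chart. The densities $q_a$ are now smooth and positive up to $\tau=0$. Hence
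\begin{equation}\label{eq:mode}
G(a,x)=\psi\{\tau\,\omega(\tau,x)\},
\end{equation}
where $\omega(\tau,x)\in\Sph^m$ is Lipschitz in $(\tau,x)$ up to $\tau=0$.

We finally pass from the cube to the source sphere. For $v=(v',v_d)\in\Sph^m$, let $\varphi=\arccos|v_d|$. Send $v$ to the point with direction $v'/\|v'\|$ and radius
\[
\left(\int_0^\varphi\sin^{m-1}t\dd t\Big/\int_0^{\pi/2}\sin^{m-1}t\dd t\right)^{1/m}.
\]
The radius is Lipschitz in $\varphi$ and is $O(\|v'\|)$. So this is a Lipschitz map carrying the uniform law on $\Sph^m$ to the uniform law on the unit ball of $\R^m$. \citet{griepentrog2008} construct a bi-Lipschitz, volume-preserving map from this ball onto a cube, which we rescale to $[0,1]^m$. The Hilbert curve $[0,1]\to[0,1]^2$ is $1/2$-H\"older and preserves Lebesgue measure \citep[see][]{sagan1994}. Applying it to each coordinate gives a $1/2$-H\"older map $\Xi:\Sph^m\to[0,1]^{2m}$ with $\Xi(V)\sim\lambda$. Set
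\[
T(u)=G\bigl(1-\|u\|,\,\Xi(u/\|u\|)\bigr)\quad(u\ne0),\qquad T(0)=\widehat\theta .
\]
Then $T$ obeys the depth constraint and $T_\#F_U=\MIC$. It is $1/2$-H\"older on every closed annulus in the punctured ball. Near the origin, let $\|u\|\le\|u'\|$, and let $v,v'$ be the corresponding directions. By \eqref{eq:mode},
\[
\|T(u)-T(u')\|\lesssim\|u'\|^{1/\kappa}-\|u\|^{1/\kappa}+\|u\|^{1/\kappa}\|v-v'\|^{1/2}
\lesssim\|u-u'\|^{1/\kappa}.
\]
The last step uses $\kappa\ge2$ and $\|u\|\,\|v-v'\|\le\|u-u'\|$. This proves (i). \qed

\subsection{Proof of Theorem~\ref{thm:amortized}}\label{app:amortized}

By Lemma~\ref{lem:shell}, every $L_b^\circ$ is connected. A regular section over $B$ exists by that lemma if $d=2$, and by assumption if $d\ge3$. Lemma~\ref{lem:represent} gives a continuous $G$ on $\mathcal Z\times(0,1)\times[0,1]$. Define $T(u,z)$ by \eqref{eq:T}, using $G(z,\cdot,\cdot)$ and $\widehat\theta_z$. Only continuity at $u=0$ remains to be checked. If $(u_n,z_n)\to(0,z)$, joint compactness of the cuts keeps $T(u_n,z_n)$ in a compact subset of $\TT$. Every limit point $\theta$ has $\pi_z(\theta)=1$, and so equals $\widehat\theta_z$.

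For the last assertion, repeat Appendix~\ref{app:mic} with $b=(z,a)$ in place of $a$. Joint continuity of the derivatives makes the local graphs continuous in $b$. It also keeps each $\partial_{e_i}^k\pi_z$ nonzero on a fixed ball for all nearby $z$, so the area bound is locally uniform in $b$. The MIC kernel is therefore weakly continuous on $B$, and it is admissible. \qed

\end{document}
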